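# Sharp rates and optimal designs for kernel-based screening of chained numerical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two simulation codes are chained, the downstream parameters can be screened with an index $\mathscr H$ that averages the Hilbert–Schmidt independence criterion (HSIC) over the upstream uncertainty. Baldé, Sarazin, Marrel, Damblin and Bouloré estimate $\mathscr H$ from $m$ upstream and $N=mn$ downstream runs, and their best bound on the mean square error is $\mathcal O(1/m)$. This bound says little about small indices, on which screening decisions depend. We determine, up to constant factors, the minimax error over all models with $\mathscr H\le h$, for every $h$, every budget and four classes of designs. Over all sequential designs it is
$$\min\Big\{h^2,\ \frac hm+\frac{h\log(e/h)}N\Big\}.$$
The logarithm is squared when the design must be fixed in advance. A new multiscale estimator attains both rates for bounded kernels, with no regularity assumption on the model. With $N$ runs, the smallest detectable index has exact order $N^{-1/2}$ or $N^{-2/3}$ under the two existing nested designs, $(\log N)^2/N$ under the best design fixed in advance, and $(\log N)/N$ under the best sequential design. Permutation tests attain the last three thresholds.

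**Mathematics Subject Classification.** 62C20, 62G10, 62H20, 62L05, 65C05.

**Keywords and phrases:** global sensitivity analysis, HSIC, nested Monte Carlo, minimax rates, sequential design.

## 1. Introduction

Multiphysics simulators are often assembled by feeding one code with the output of another. Before calibrating the downstream parameters $\boldsymbol\theta$, one would like to discard those without influence, while allowing for the uncertainty left on the upstream parameters $\boldsymbol\lambda$. For a single code, the HSIC [2] is a standard screening tool [3]. For two chained codes, Baldé et al. [1] proposed its average $\mathscr H$ over $\boldsymbol\lambda$, which is related to the conditional dependence measures of [4, 5]. Their main convergence result (Prop. 4.5 in [1]) concerns four estimators based on $m$ outer and $n$ inner draws. It bounds their mean square errors (MSE) by $\mathcal O(1/m)$, $\mathcal O(1/m+1/n^2)$ and, for the last two, $\mathcal O(1/m+1/n)$.

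Screening requires separating a small index from zero, and these bounds guarantee this only above the order $m^{-1/2}$. They also leave open whether equal inner sample sizes are a good choice. An index of size $h$ may come from a dependence of size $x$ on a fraction $h/x$ of the values of $\boldsymbol\lambda$, for any $x\in[h,1]$. Each $x$ calls for a different inner sample size.

Several lines of work bear on this question. For a single-level HSIC, worst-case minimax lower bounds are known for translation-invariant kernels [6] and for general kernels [7]. Allocation between the two levels of a nested design has been studied for the variance of a conditional expectation [8, 9].

The closest results concern populations of coins. Lee and Valiant [10] found the optimal sequential cost of estimating the fraction of positive coins when the two types are separated by a known gap, and showed that non-adaptive sampling loses a logarithm. No such gap is available here. Nguyen [11], building on preprints of Dewasurendra [12], obtained matching sequential and preassigned costs for nested expectations of certain convex functions with unbounded curvature. Those costs are worst cases over all laws. For a squared norm such as the HSIC, the worst case is the ordinary Monte Carlo rate, which does not describe the behavior near zero.

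The goal of this paper is to find the exact order of the error at every size of the index, both for the designs of [1] and for arbitrary designs. To our knowledge, these rates and the corresponding detection thresholds are new. The ideas borrowed from earlier work are identified in Remarks 3.2 and B.3.

Section 2 introduces the index and four sampling strategies. Section 3.1 constructs the new estimator and states the minimax rates. Section 3.2 treats testing, and Section 3.3 compares the strategies at equal cost. Section 4 concludes. The proofs are in Appendices A to C.

## 2. Parameter screening for chained models

### 2.1. The integrated HSIC

Let $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_p)$ and $\boldsymbol\Lambda$ be independent random vectors with given laws. A *model* is any measurable function $f(\boldsymbol\theta,\boldsymbol\lambda)$ with values in a separable metric space. We write $G=f(\boldsymbol\Theta,\boldsymbol\Lambda)$ and $G_{\boldsymbol\lambda}=f(\boldsymbol\Theta,\boldsymbol\lambda)$. The parameter $\Theta_j$ under study is fixed throughout.

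The parameter and the output are equipped with bounded measurable kernels $K_\theta$ and $K_g$. Their feature maps $\phi$ and $\psi$ take values in separable Hilbert spaces. Rescaling a kernel only rescales the index, so we assume that
$$\|\phi(t)-\phi(t')\|^2\le2\quad\text{and}\quad\|\psi(g)-\psi(g')\|^2\le2\quad\text{for all }t,t',g,g'.\tag{2.1}$$
Gaussian kernels satisfy (2.1) as they stand. Define
$$\mu(\boldsymbol\lambda)=\mathbb E\big[(\phi(\Theta_j)-\mathbb E\phi(\Theta_j))\otimes\psi(G_{\boldsymbol\lambda})\big],\qquad H(\boldsymbol\lambda)=\|\mu(\boldsymbol\lambda)\|^2,\qquad\mathscr H=\mathscr H(f)=\mathbb E\,H(\boldsymbol\Lambda).$$
Thus $H(\boldsymbol\lambda)=\mathrm{HSIC}(\Theta_j,G_{\boldsymbol\lambda})$, and $\mathscr H$ is the index of [1].

The *contrast* of two observations $(t,g)$ and $(t',g')$ is
$$X=\tfrac12\big(\phi(t)-\phi(t')\big)\otimes\big(\psi(g)-\psi(g')\big).$$
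By (2.1), $\|X\|\le1$. For two independent copies of $(\Theta_j,G_{\boldsymbol\lambda})$, one has $\mathbb EX=\mu(\boldsymbol\lambda)$. In particular, $H$ and $\mathscr H$ lie in $[0,1]$.

A *block* of size $n\ge4$ at $\boldsymbol\lambda$ is an i.i.d. sample $(t_a,g_a)_{a\le n}$ of $(\Theta_j,G_{\boldsymbol\lambda})$. It costs $n$ evaluations of $f$. Its HSIC U-statistic [13] is the average, over all quadruples of distinct indices, of
$$K_\theta(t_a,t_b)\big[K_g(g_a,g_b)+K_g(g_c,g_d)-2K_g(g_a,g_c)\big].\tag{2.2}$$

**Remark 2.1.** With two characteristic kernels, the HSIC vanishes exactly under independence [14]. Hence $\mathscr H=0$ if and only if $\Theta_j$ and $G$ are independent *given* $\boldsymbol\Lambda$. Proposition 4.1 of [1] also asserts equivalence with unconditional independence, but only one implication holds. For instance, let $\Theta_j$ and $\Lambda$ be uniform on $[0,1)$ and $G=\Theta_j+\Lambda \bmod 1$. Then $G$ is independent of $\Theta_j$, while $H(\lambda)>0$ for all $\lambda$. Our null hypothesis is always $\mathscr H=0$.

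### 2.2. Sampling strategies

A budget consists of $N$ evaluations of $f$ (downstream runs) involving $m$ values of $\boldsymbol\lambda$ (upstream runs), with $2\le m\le N$ and $N\ge8$. The first two strategies below are those of [1], for which $N=mn$ and $n\ge4$.

- **(S1)** Draw $m$ independent copies of $\boldsymbol\Lambda$, and an independent block of size $n$ at each of them.
- **(S2)** Proceed as in (S1), but use the same $n$ draws of $\boldsymbol\Theta$ in all blocks.
- **(S3)** Choose any points $(\boldsymbol\theta,\boldsymbol\lambda)$ within the budget, possibly at random, before seeing any output.
- **(S4)** Choose any points within the budget, each one possibly depending on all previous outputs and on external randomness.

The budget must be respected on every execution. Strategy (S3) contains (S1), (S2), Latin hypercubes and pick-freeze designs, and (S4) contains (S3). As in [1], the average of the $m$ block U-statistics is called *Estimator 1* under (S1) and *Estimator 3* under (S2).

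For $s\in\{1,2,3,4\}$ and $h\in(0,1]$, the minimax risk is
$$\mathcal R_s(h)=\inf\ \sup_{f:\ \mathscr H(f)\le h}\ \mathbb E\big[(\widehat{\mathscr H}-\mathscr H(f))^2\big].$$
The infimum runs over all designs of type (S$s$) and all, possibly randomized, estimators.

The following condition is used only for lower bounds.

**Assumption 2.2.** The law of $\boldsymbol\Lambda$ is atomless. Some coordinate $\Theta_{j'}$ with $j'\ne j$ is atomless and independent of $\Theta_j$. The variable $\phi(\Theta_j)$ is not a.s. constant, and $\psi$ is not constant.

It holds in the usual setting of $p\ge2$ independent continuous parameters, a continuous upstream law and characteristic kernels. Throughout, $C$ denotes an absolute constant that may change from line to line, and $\ell(h)=\log(e/h)$.

## 3. Optimal screening methodology

### 3.1. Estimating small sensitivity indices

#### 3.1.1. Definition of a multiscale estimator

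We first construct an unbiased estimator of $H(\boldsymbol\lambda)$ that is cheap on average and has a small second moment whenever $H(\boldsymbol\lambda)$ is small.

Fix an integer $L\ge1$ and set $A=32L$. With each level $i\in\{1,\dots,L\}$, associate two blocks of size $2^{i+1}$ at $\boldsymbol\lambda$, all blocks being independent.

- The *pilot block* is split into $2^i$ pairs. Let $T_i$ be the squared norm of the mean of their contrasts. It is computable from the Gram matrices.
- The *estimation block* provides an HSIC U-statistic $U_i$.

Let $V$ be uniform on $(0,1)$ and independent of the blocks. Define
$$J=\min\big(\{i\le L:2^iT_i\ge A\}\cup\{L\}\big),\qquad q_1=1,\qquad q_{i+1}=\min\{q_i,\ T_i+2^{-i}\},$$
$$Z=\frac{\mathbf 1_{\{V\le q_J\}}}{q_J}\,U_J.\tag{3.1}$$
Most blocks need never be evaluated. There are two ways of computing $Z$.

- **Under (S4).** Start at level 1. At level $i$, evaluate the pilot block. If $i=J$, evaluate the estimation block and stop. Otherwise, move to level $i+1$ if $V\le q_{i+1}$, and stop with $Z=0$ if not. Level $i$ is visited exactly when $i\le J$ and $V\le q_i$.
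- **Under (S3).** Draw $V$, then evaluate both blocks at every level $i\le L$ such that $2^{i-1}V\le A+1$. This includes every visited level, because $2\le i\le J$ implies $q_i\le T_{i-1}+2^{1-i}\le(A+1)2^{1-i}$.

Set $\gamma=1$ under (S4), $\gamma=2$ under (S3), and $\Gamma=2072L^\gamma$.

**Proposition 3.1.** *For every model and every $\boldsymbol\lambda$,*
$$\mathbb EZ=H(\boldsymbol\lambda)\qquad\text{and}\qquad\mathbb EZ^2\le265\,H(\boldsymbol\lambda)+12\cdot2^{-L}.$$
*The number of evaluations never exceeds $2^{L+3}$, and its expectation is at most $\Gamma$.*

The proof is in Appendix C.1.

Given a resolution $\varepsilon\in(0,1]$, take
$$L=\lceil\log_2(2/\varepsilon)\rceil,\qquad M=\min\{m,\lfloor N/(4\Gamma)\rfloor\}.$$
The *multiscale estimator* $\widehat{\mathscr H}_\varepsilon$ is the average of $M$ independent copies of $Z$, each at a fresh draw of $\boldsymbol\Lambda$. If $M=0$, or as soon as more than $N$ evaluations would be needed, the computation is abandoned and returns $0$. Under (S3), this is known before any evaluation.

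The default resolution is $\varepsilon_N=\min\{1,192(\log N)/N\}$. Under (S4), the resolution can also be learned. The *two-stage estimator* computes $\widehat{\mathscr H}_{\varepsilon_N}$ with budget $(\lfloor m/2\rfloor,\lfloor N/2\rfloor)$ and projects it onto $[\varepsilon_N,1]$ to obtain $\widehat\varepsilon$. It then returns $\widehat{\mathscr H}_{\widehat\varepsilon}$, computed from fresh data with the same half budget.

**Remark 3.2.** Inverse-probability weighting of a randomly truncated computation is classical in unbiased simulation [15]. Pilot-driven inner sample sizes appear in [16] and, with randomized continuation, in Section 4 of [11]. Spreading a budget over dyadic scales is Levin's work investment strategy [17], and a rough first estimate of the target is used in [10]. The specific point of (3.1) is the continuation rule $q_i$, which gives a second moment of order $H+2^{-L}$ at a sequential cost linear in $L$.

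#### 3.1.2. Minimax convergence rates

**Table 1.** Error rates $v_s$ and detection thresholds $\rho_s$. The functions $v_s$ are extended to $0$ by continuity.

| Strategy | $v_s(h)$ | $\rho_s$ |
|---|---|---|
| (S1) | $\dfrac hm+\dfrac1{mn^2}$ | $\dfrac1m+\dfrac1{n\sqrt m}$ |
| (S2) | $\dfrac hm+\dfrac hn$ | $\dfrac1m+\dfrac1n$ |
| (S3) | $\dfrac hm+\dfrac{h\,\ell(h)^2}N$ | $\dfrac1m+\dfrac{(\log N)^2}N$ |
| (S4) | $\dfrac hm+\dfrac{h\,\ell(h)}N$ | $\dfrac1m+\dfrac{\log N}N$ |

**Theorem 3.3.** *For every $s\in\{1,2,3,4\}$, every budget and every $h\in(0,1]$,*
$$\mathcal R_s(h)\le C\min\{h^2,v_s(h)\}.$$
*Under Assumption 2.2, there is $c>0$, depending only on the kernels and the law of $\Theta_j$, such that*
$$\mathcal R_s(h)\ge c\min\{h^2,v_s(h)\}.$$

The term $h^2$ is the risk of the zero estimator. The next result describes what is achieved without knowing $h$.

**Proposition 3.4.** *For every model, the following bounds hold.*

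1. *Estimator 1 has* $\mathrm{MSE}\le2\mathscr H/m+50/(mn^2)$.
2. *Estimator 3 has* $\mathrm{MSE}\le\mathscr H/m+10\mathscr H/n+25/n^2$.
3. *For $s\in\{3,4\}$, the estimator $\widehat{\mathscr H}_{\varepsilon_N}$ has* $\mathrm{MSE}\le C\rho_s(\mathscr H+\rho_s)$.
4. *The two-stage estimator has* $\mathrm{MSE}\le C(v_4(\mathscr H)+\rho_4^2)$. *It attains the rate of Theorem 3.3 simultaneously for all $h\in[\rho_4,1]$.*

The upper bounds are proved in Appendix C.2 and the lower bounds in Appendix C.4. Three consequences deserve comment.

- **Worst case.** Since $\mathscr H\le1$, items 1 and 2 contain the corresponding rates of [1]. Taking $h=1$ in Theorem 3.3 shows that no design improves on $1/m$ uniformly over all models. Any gain must depend on the size of the index.
- **Few upstream runs.** If $n\ge\sqrt m$, then $v_1(h)\le2h/m$ for $h\ge1/m$. In this range Estimator 1 is rate-optimal even among sequential procedures. The application in [1], with $m=20$ and $n=200$, belongs to this regime.
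- **Many upstream runs.** Under (S1), $v_1(h)\ge2\sqrt h/N$ however the budget is split. The multiscale estimator replaces $\sqrt h$ by $h\,\ell(h)$. No processing of (S1) data, including the use of V-statistics, can recover this gain.

### 3.2. Testing the nullity of the index

We now test $(\mathrm H_0):\mathscr H=0$. Under (S1), the test of [1] recomputes Estimator 1 after permuting the outputs uniformly and independently within each block. Under (S3) and (S4), we apply the same operation to the estimation blocks of $\widehat{\mathscr H}_{\varepsilon_N}$, leaving the pilots and weights unchanged.

With $B$ independent permuted values $\widehat{\mathscr H}^{*1},\dots,\widehat{\mathscr H}^{*B}$, the *permutation test* rejects when
$$\widehat p=\frac{1+\#\{b\le B:\widehat{\mathscr H}^{*b}\ge\widehat{\mathscr H}\}}{B+1}\le\alpha.$$
We set $\widehat p=1$ if the computation was abandoned. Counting the observed statistic in $\widehat p$ is the standard way to obtain a valid finite-sample level [18].

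**Theorem 3.5.** *Let $s\in\{1,2,3,4\}$, and let $\alpha,\beta>0$ satisfy $\alpha+\beta<1$.*

1. *Under (S$s$), there is a test of level $\alpha$ whose power is at least $1-\beta$ whenever $\mathscr H\ge C\rho_s/(\alpha\beta)$. If $s\ne2$ and the kernels are characteristic, the permutation test with $B+1\ge2/\alpha$ has these properties.*
2. *Under Assumption 2.2, every test of level $\alpha$ under (S$s$) has power less than $1-\beta$ at some model with $\mathscr H\ge c\rho_s$. Here $c>0$ depends only on $\alpha+\beta$, the kernels and the law of $\Theta_j$.*

The proof is in Appendices C.3 and C.4.

### 3.3. Summary of contributions

The strategies are easiest to compare when only downstream runs are limited.

**Corollary 3.6.** *Suppose that Assumption 2.2 holds, that at most $N$ evaluations are allowed, and that $m$ (and $n$) are chosen optimally. Then the orders in Table 2 are exact.*

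**Table 2.** Best performance with $N$ evaluations.

| Strategy | Minimax MSE on $\{\mathscr H\le h\}$ | Smallest detectable index |
|---|---|---|
| (S2) | $\min\{h^2,\ h/\sqrt N\}$ | $N^{-1/2}$ |
| (S1) | $\min\{h^2,\ \sqrt h/N\}$ | $N^{-2/3}$ |
| (S3) | $\min\{h^2,\ h\,\ell(h)^2/N\}$ | $(\log N)^2/N$ |
| (S4) | $\min\{h^2,\ h\,\ell(h)/N\}$ | $(\log N)/N$ |

The proof is in Appendix C.5. Detecting an index of size $h$ therefore takes on the order of $h^{-3/2}$ runs with the better design of [1], and $h^{-1}\ell(h)$ runs with the multiscale design. No procedure improves on the latter order.

## 4. Conclusions and perspectives

We have replaced the upper bounds of [1] by matching upper and lower bounds at every size of the index. Equal inner sample sizes are optimal when upstream runs are scarce, and lose a polynomial factor when they are plentiful. Unequal sizes remove that factor, and sequential sampling saves exactly one further logarithm.

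These results concern orders of magnitude, with cost measured in model evaluations. The constants of the multiscale estimator are large and have not been optimized, so we claim no practical gain at moderate budgets. The models in the lower bounds are also irregular. Tuning the design, and finding the corresponding rates for smooth models, are natural next steps.

## Appendix A. Technical results on contrasts and U-statistics

This appendix collects standard estimates in the form we need. The value $\boldsymbol\lambda$ is fixed and omitted from the notation.

**Lemma A.1.** *Let $U$ be the HSIC U-statistic of a block of size $n\ge4$, and let $\nu=\lfloor n/2\rfloor\ge2n/5$. Then*
$$\mathbb EU=H,\qquad\mathbb V(U)\le\frac{4H}\nu+\frac4{\nu^2},\qquad\mathbb EU^2\le2H^2+\frac8{\nu^2}.$$
*If $U^*$ is computed after a uniform permutation of the outputs, then, given the block, $U^*$ has mean $0$ and second moment at most $4/\nu^2$.*

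*Proof.* Form $\nu$ disjoint pairs, with contrasts $X_1,\dots,X_\nu$, and set
$$\widetilde U=\frac1{\nu(\nu-1)}\sum_{a\ne b}\langle X_a,X_b\rangle.$$
Write $k_{ab}$ and $l_{ab}$ for the entries of the two Gram matrices. The inner product of the contrasts of the pairs $(1,2)$ and $(3,4)$ is
$$\tfrac14(k_{13}-k_{14}-k_{23}+k_{24})(l_{13}-l_{14}-l_{23}+l_{24}).$$
Among the sixteen products, four have identical index pairs and four have disjoint index pairs, all with sign $+$. The other eight share one index and have sign $-$. Comparison with (2.2) shows that $U$ is the average of $\widetilde U$ over all orderings of the block.

In the decomposition
$$\widetilde U-H=\frac2\nu\sum_a\langle X_a-\mu,\mu\rangle+\frac1{\nu(\nu-1)}\sum_{a\ne b}\langle X_a-\mu,X_b-\mu\rangle,$$
the two sums are centered and uncorrelated. Since $\mathbb E\|X_a-\mu\|^2\le1$,
$$\mathbb V(\widetilde U)\le\frac{4H}\nu+\frac2{\nu(\nu-1)}\le\frac{4H}\nu+\frac4{\nu^2}.$$
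Jensen's inequality transfers this bound to $U$. Hence $\mathbb EU^2\le(H+2/\nu)^2\le2H^2+8/\nu^2$.

For the last claim, fix the block and an ordering. Compose the uniform permutation with independent fair swaps of the outputs within each pair. This preserves its law and multiplies the contrasts by independent fair signs. The permuted $\widetilde U$ therefore has mean $0$ and second moment at most $2/(\nu(\nu-1))$. Average over orderings and apply Jensen's inequality again. □

**Lemma A.2.** *Let $T$ be the squared norm of the mean of $\nu$ independent contrasts. Then*
$$\mathbb ET\le H+1/\nu,\qquad\mathbb P(T\le H/4)\le2e^{-\nu H/32}.$$
*If $\nu H\le A/4$, then also $\mathbb P(\nu T\ge A)\le2e^{-A/32}$.*

*Proof.* The first bound is the bias-variance identity. For the others, we use Theorem 3.5 of [19]. It states that a martingale in a separable Hilbert space, started at $0$ and with increments bounded in norm by $d_1,\dots,d_\nu$, reaches norm $r$ with probability at most $2\exp(-r^2/(2\sum d_a^2))$. With $d_a=2$, this gives $\mathbb P(\|\bar X-\mu\|\ge x)\le2e^{-\nu x^2/8}$. Take $x=\frac12\sqrt H$ and $x=\frac12\sqrt{A/\nu}$, respectively. □

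## Appendix B. Technical results on populations of coins

### B.1. Reduction from deterministic models

Suppose that Assumption 2.2 holds. Choose a vector $e_0$ such that $\langle e_0,\phi(\Theta_j)-\mathbb E\phi(\Theta_j)\rangle$ is not a.s. zero, and let $\chi(\Theta_j)\in\{-1,1\}$ be its sign, with $\operatorname{sign}0=1$. Choose outputs $g_{+1},g_{-1}$ with different features. By (2.1),
$$\kappa:=\tfrac14\big\|\mathbb E[\chi(\Theta_j)(\phi(\Theta_j)-\mathbb E\phi(\Theta_j))]\big\|^2\,\|\psi(g_{+1})-\psi(g_{-1})\|^2\in(0,\tfrac12].$$

Let $Q>N$ be even. Partition the ranges of $\boldsymbol\Lambda$ and $\Theta_{j'}$ into $Q$ cells of equal probability, labeled by $\mathrm{row}(\boldsymbol\lambda)$ and $\mathrm{col}(\theta_{j'})$. With a matrix $\xi\in\{-1,1\}^{Q\times Q}$, associate the model
$$f_\xi(\boldsymbol\theta,\boldsymbol\lambda)=g_y,\qquad y=\chi(\theta_j)\,\xi_{\mathrm{row}(\boldsymbol\lambda),\,\mathrm{col}(\theta_{j'})}.$$
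An evaluation at any point reveals exactly one entry of $\xi$. Let $\bar\xi_r$ be the mean of row $r$. Since $\psi(g_y)$ is affine in $y$ and $\Theta_{j'}$ is independent of $\Theta_j$,
$$H(\boldsymbol\lambda)=\kappa\,\bar\xi_{\mathrm{row}(\boldsymbol\lambda)}^{\,2},\qquad\mathscr H(f_\xi)=\frac\kappa Q\sum_r\bar\xi_r^{\,2}.\tag{B.1}$$

Given a law $\pi$ on $[-1,1]$, draw independent biases $u^{(1)},\dots,u^{(Q)}\sim\pi$. In the *coin experiment*, the entries of $\xi$ are conditionally independent, and those of row $r$ have mean $u^{(r)}$. Reading a new entry of row $r$ is then a toss of coin $r$. Any procedure makes at most $N$ tosses of at most $m$ coins. Under (S3), the number of tosses of each coin is determined by the external randomness. Let $P_\pi$ be the law of the transcript, including that randomness.

**Lemma B.1.** *Let $\pi,\pi'$ have second moments $a<b$. Suppose that a procedure satisfies $\limsup_{Q\to\infty}\mathrm{TV}(P_\pi,P_{\pi'})\le\eta$.*

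1. *If it is an estimator and $b\le h$, its maximal MSE over $\{\mathscr H\le h\}$ is at least $(1-\eta)\kappa^2(b-a)^2/18$.*
2. *If it is a test of level $\alpha$ and $\pi=\delta_0$, the infimum of its power over $\{\mathscr H\ge\kappa b/2\}$ is at most $\alpha+\eta$.*

*Proof.* Define a prior on models as follows. Given the biases, the rows are independent, and row $r$ is uniform among the sign vectors with $\lfloor Q(1+u^{(r)})/2\rfloor$ positive entries. Then $|\bar\xi_r-u^{(r)}|\le2/Q$. By (B.1), $\mathscr H(f_\xi)$ tends in probability to $\kappa a$ under $\pi$ and to $\kappa b$ under $\pi'$. If $\pi=\delta_0$, it is exactly zero.

Given the biases and $t<N$ entries already read in row $r$, the probability that a new entry is positive differs from $(1+u^{(r)})/2$ by at most $(t+1)/(Q-t)$. Coupling the reads one at a time shows that the transcript is within total variation $N^2/(Q-N)$ of the coin experiment. The transcripts under the two priors are thus within $\eta+o(1)$ of each other, which proves item 2.

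For item 1, decide between the priors by comparing the estimate with $\kappa(a+b)/2$. Under one of them, this decision is wrong with probability at least $(1-\eta)/2-o(1)$. With probability $1-o(1)$, the index is at most $h$ and within $\kappa(b-a)/6$ of its limit. When both events occur, the estimation error is at least $\kappa(b-a)/3$. Let $Q\to\infty$. □

By Pinsker's inequality, the hypothesis of Lemma B.1 holds if either Kullback–Leibler divergence is at most $2\eta^2$.

### B.2. An information inequality across scales

For an integer $D\ge1$ and $1\le i\le D$, set
$$\sigma_i=2^{-i},\qquad u_i=\tanh\sigma_i\in[\sigma_i/2,\sigma_i],\qquad w_i=\frac1{Du_i^2},\qquad w=\sum_iw_i\le\frac{16\cdot4^D}{3D}.$$
For $0<b\le64^{-D}$, it follows that
$$bw\le\tfrac12\qquad\text{and}\qquad w^2e^D\le\frac{29}{bD^2}.\tag{B.2}$$
For $0\le a\le b$, the law $\pi_a=(1-aw)\delta_0+a\sum_iw_i\delta_{u_i}$ has second moment $a$, shared equally among the $D$ scales. Write $P_a=P_{\pi_a}$, with expectation $\mathbb E_a$.

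**Lemma B.2.** *There is an absolute constant $C_1$ such that, for $0\le a<b\le64^{-D}$,*
$$\mathrm{KL}(P_a\|P_b)\le C_1\frac{(b-a)^2}b\,I$$
*in each of the following cases:*

1. *$I=m$, for any procedure, if $D=1$;*
2. *$I=N/D$, for any procedure;*
3. *$I=N/D^2$, for any procedure of type (S3).*

**Remark B.3.** Multiscale mixtures of biases are used in [11, 12], and the decomposition of a sequential procedure into single-coin contributions goes back to [10]. In particular, Lemma 2 of [11], with weights proportional to the inverse squared biases, gives a single-coin analogue of case 2 for symmetric biases and $b\le3a/2$. We use a different potential function. It handles interleaved coins directly and includes $a=0$, which is needed for testing.

*Proof.* Condition on the external randomness, whose law does not depend on $a$. The state of a coin is $z=(t,x)$, where $t$ is the number of its tosses and $x$ is their sum. Define the following functions of the state:
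$$Y_i=\exp(\sigma_ix-t\log\cosh\sigma_i),\qquad W_S=\sum_{i\in S}w_i(Y_i-1),\qquad W=W_{\{1,\dots,D\}},\qquad R_a=1+aW.$$
A toss with outcome $\pm1$ multiplies $Y_i$ by $1\pm u_i$. Hence $R_a$ is the likelihood ratio of a coin drawn from $\pi_a$ against a fair coin. By (B.2),
$$R_a,R_b\ge\tfrac12,\qquad b|W_S|\le R_b\quad\text{for all }S\subseteq\{1,\dots,D\}.\tag{B.3}$$
Indeed, $R_b\ge1-bw+bW_S$ settles the case $W_S\ge0$. Otherwise $b|W_S|\le bw\le\frac12$.

*Step 1: reduction to a potential.* For a function $F$ of the state, let
$$\Delta F(t,x)=\tfrac12\big[F(t+1,x+1)+F(t+1,x-1)\big]-F(t,x).$$
Let $z_r$ be the final state of coin $r$. A transcript with $\tau$ tosses has $P_a$-probability $2^{-\tau}\prod_rR_a(z_r)$. Given the past, a coin tossed in state $z$ therefore moves to each successor $z'$ with probability $R_a(z')/(2R_a(z))$. The expected increment of $F/R_a$ is $\Delta F(z)/R_a(z)$. Thus, if $F(0,0)=0$,
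$$\mathbb E_a\sum_r\frac{F(z_r)}{R_a(z_r)}=\mathbb E_a\sum_{\text{tosses}}\frac{\Delta F(z)}{R_a(z)},\tag{B.4}$$
where $z$ is the state of the tossed coin just before the toss.

Put $y_r=R_b(z_r)/R_a(z_r)$. Since $\Delta W=0$, equation (B.4) gives $\mathbb E_a\sum_r(y_r-1)=0$. Using $y-1-\log y\le(y-1)^2/y$, we obtain
$$\mathrm{KL}(P_a\|P_b)=\mathbb E_a\sum_r(y_r-1-\log y_r)\le(b-a)^2\,\Sigma,$$
where
$$\Sigma=\mathbb E_a\sum_r\frac{\Psi(z_r)}{R_a(z_r)},\qquad\Psi=\frac{W^2}{R_b}.$$
Untossed coins contribute nothing. It remains to prove that $\Sigma\le CI/b$.

*Step 2: case 1.* By (B.3), $\Psi\le|W|/b\le F/b$ with $F=w(Y_1+1)\mathbf 1_{\{t\ge1\}}$. Here $\Delta F=2w\mathbf 1_{\{t=0\}}$ and $w\le16$. At most $m$ coins are tossed, so (B.4) yields $\Sigma\le32m/b$.

*Step 3: case 2.* We first claim that, in every state,
$$\#\{i:2<Y_i<10\}\le5.\tag{B.5}$$
Let $i_0$ be the smallest index with $Y_{i_0}>2$, if there is one. For $0\le\sigma\le\frac12$, one has $\sigma^2/4\le\log\cosh\sigma\le\sigma^2/2$. Therefore $x>t\sigma_{i_0}/4$, and for $i\ge i_0+2$,
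$$t\log\cosh\sigma_i\le\sigma_i\,t\sigma_{i_0}/8\le\sigma_ix/2.$$
For these indices, $\sigma_ix/2\le\log Y_i\le\sigma_ix$, so $2<Y_i<10$ forces $\log2<\sigma_ix<2\log10$. The ratio of these endpoints is less than $8$, which leaves at most three indices. Adding $i_0$ and $i_0+1$ proves (B.5).

Now define
$$\Phi(y)=\begin{cases}0,&y\le3,\\(y-3)^2/4,&3\le y\le5,\\y-4,&y\ge5,\end{cases}\qquad F=\sum_iw_i\Phi(Y_i).$$
The function $\Phi$ dominates $(y-4)_+$, its derivative is $\frac12$-Lipschitz, and $F(0,0)=0$. The quantity
$$\tfrac12\big[\Phi(Y_i(1+u_i))+\Phi(Y_i(1-u_i))\big]-\Phi(Y_i)$$
is at most $u_i^2Y_i^2/4$. Because $u_i\le\frac12$, it vanishes unless $2<Y_i<10$. Since $w_iu_i^2=1/D$, equation (B.5) gives $\Delta F\le125/D$.

If $W\le6w$, then $|W|\le6w$ and $\Psi\le72w^2$. If $W>6w$, the inequality $W\le F+3w$ gives $W\le2F$, so $\Psi\le2F/b$ by (B.3). In all states, therefore,
$$\Psi\le72w^2\mathbf 1_{\{t\ge1\}}+2F/b.$$
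Combining (B.2), (B.3) and (B.4),
$$\Sigma\le144w^2N+\frac{500N}{bD}\le\frac{CN}{bD}.$$

*Step 4: case 3.* The numbers of tosses are now deterministic, so a change of measure gives $\Sigma=\sum_r\mathbb E_0\Psi(z_r)$. Consider a coin tossed $t\ge1$ times, and let $S=\{i:tu_i^2\le D\}$. By (B.3),
$$\Psi\le4W_S^2+2|W_{S^c}|/b.$$
For $i\in S$, one has $\mathbb E_0(Y_i-1)^2\le(1+u_i^2)^t\le e^D$. Minkowski's inequality gives $\mathbb E_0W_S^2\le w^2e^D$.

For $i\notin S$, one has $4^i\le u_i^{-2}<t/D$ and $\mathbb E_0|Y_i-1|\le2$. Hence
$$\mathbb E_0|W_{S^c}|\le\frac2D\sum_{i\ge1:\,4^i<t/D}4^{i+1}\le\frac{32t}{3D^2}.$$
With (B.2), this yields $\mathbb E_0\Psi\le138t/(bD^2)$. Summing over the coins completes the proof. □

## Appendix C. Technical proofs

### C.1. Proof of Proposition 3.1

The pilots determine $J$ and $q_J$, and they are independent of $V$ and of the estimation blocks. Conditioning on them and using Lemma A.1 gives $\mathbb EZ=H$ and
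$$\mathbb EZ^2\le2H^2\,\mathbb E[1/q_J]+8\,\mathbb E[4^{-J}/q_J].\tag{C.1}$$

*First term.* Suppose $H>0$. Since $q_J$ equals $1$ or some $T_i+2^{-i}$,
$$\frac1{q_J}\le\frac4H+\sum_{i\le L}2^i\mathbf 1_{\{T_i\le H/4\}}.$$
For $x>0$, one has $\sum_{i\ge1}2^ie^{-x2^i}\le2\int_0^\infty e^{-xy}\,\mathrm dy=2/x$. Lemma A.2 therefore gives $\mathbb E[1/q_J]\le132/H$.

*Second term.* By induction, $q_i\ge2^{1-i}$, so $4^{-J}/q_J\le2^{-J}/2$. There are three possibilities.

- If $J=L$, then $2^{-J}=2^{-L}$.
- If $2^JH>A/4$, then $2^{-J}\le4H/A\le H/8$.
- Otherwise, $J$ is a level $i$ with $2^iH\le A/4$ and $2^iT_i\ge A$. For each such $i$, this has probability at most $2e^{-L}$ by Lemma A.2.

Thus $\mathbb E2^{-J}\le H/8+3\cdot2^{-L}$, and
$$\mathbb E[4^{-J}/q_J]\le H/16+\tfrac32\,2^{-L}.\tag{C.2}$$
Substituting both estimates in (C.1) proves the bound on $\mathbb EZ^2$.

*Cost.* Level $i$ costs at most $4\cdot2^i$, so the total never exceeds $2^{L+3}$. Under (S3), the expected cost is at most
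$$\sum_{i\le L}4\cdot2^i(A+1)2^{1-i}\le264L^2.$$
Under (S4), it is at most
$$4\sum_{i\le L}2^i\,\mathbb E[q_i\mathbf 1_{\{J\ge i\}}]\le8+8\sum_{i<L}\Big(1+\mathbb E\big[2^iT_i\mathbf 1_{\{2^iT_i<A\}}\big]\Big).$$
If $2^iH\le4A$, the last expectation is at most $2^iH+1$, and these values $2^iH$ sum to at most $8A$. If $2^iH>4A$, the event $2^iT_i<A$ implies $T_i\le H/4$, so the expectation is at most $2Ae^{-A/8}\le2$. The expected cost is therefore at most $8+8(3(L-1)+8A)\le2072L$. □

### C.2. Proof of Proposition 3.4 and of the upper bounds in Theorem 3.3

*Strategy (S1).* Estimator 1 averages $m$ independent unbiased terms. By Lemma A.1 and $H^2\le H$, each has second moment at most $2\mathscr H+50/n^2$. This proves item 1. Choosing the better of this estimator and zero gives the bound on $\mathcal R_1(h)$.

*Strategy (S2).* Condition on the outer sample. The conditional mean of Estimator 3 is the average of the $H(\boldsymbol\Lambda^{(k)})$, whose variance is at most $\mathscr H/m$. By convexity, its conditional variance is at most the average of the block variances. That average has expectation at most $10\mathscr H/n+25/n^2$, which proves item 2. The bound on $\mathcal R_2(h)$ follows: use zero if $h^2\le v_2(h)$, and otherwise note that $1/n^2\le h/n$.

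*Strategies (S3) and (S4).* The choice of $L$ gives $\varepsilon/4<2^{-L}\le\varepsilon/2$ and $L\le2\ell(\varepsilon)$.

Suppose first that $M\ge1$, so that $1/M\le1/m+8\Gamma/N$. By Proposition 3.1, the average computed without regard to the budget has MSE at most $(265\mathscr H+6\varepsilon)/M$. The $M$ costs are independent, bounded by $d=2^{L+3}$, and have total mean at most $N/4$. Since $e^x\le1+(e-1)x$ on $[0,1]$, the exponential Markov inequality gives
$$\mathbb P(\text{abandonment})\le\exp\Big(-\frac Nd+\frac{(e-1)N}{4d}\Big)\le e^{-N/(2d)}\le e^{-N\varepsilon/64}.\tag{C.3}$$
On that event the squared error is $\mathscr H^2$. Consequently,
$$\mathrm{MSE}(\widehat{\mathscr H}_\varepsilon)\le C(\mathscr H+\varepsilon)\Big(\frac1m+\frac{\ell(\varepsilon)^\gamma}N\Big)+\mathscr H^2e^{-N\varepsilon/64}.\tag{C.4}$$
If $M=0$, the MSE is $\mathscr H^2\le4\Gamma\mathscr H/N$. Hence (C.4) holds for all positive integers $m$ and $N$.

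Take $\varepsilon=h$. On $\{\mathscr H\le h\}$, the last term of (C.4) is at most $64h/N$. Comparison with the zero estimator gives the bounds on $\mathcal R_3(h)$ and $\mathcal R_4(h)$.

For $\varepsilon\ge\varepsilon_N$, one has $e^{-N\varepsilon/192}\le192/N$. Also $\lfloor m/2\rfloor\ge m/3$ and $\lfloor N/2\rfloor\ge N/3$. With either the full or the half budget, (C.4) therefore gives
$$\mathrm{MSE}(\widehat{\mathscr H}_\varepsilon)\le C(\mathscr H+\varepsilon)\Big(\frac1m+\frac{\ell(\varepsilon)^\gamma}N\Big)\le C(\mathscr H+\varepsilon)\rho_s,\qquad\varepsilon_N\le\varepsilon\le1.\tag{C.5}$$
Since $\varepsilon_N\le192\rho_s$, this proves item 3.

*Two-stage estimator.* Write $\rho=\rho_4$, and let $\widetilde{\mathscr H}$ be the first-stage estimate. By (C.5),
$$\mathbb E\widehat\varepsilon\le\varepsilon_N+\mathscr H+\mathbb E|\widetilde{\mathscr H}-\mathscr H|\le C(\mathscr H+\rho).$$
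Apply (C.5) to the second stage, conditionally on $\widehat\varepsilon$. If $\mathscr H\le\rho$, the MSE is at most $C\rho^2$. If $\mathscr H>\rho$, consider two events.

- On $\{\widehat\varepsilon\ge\mathscr H/2\}$, one has $\ell(\widehat\varepsilon)\le2\ell(\mathscr H)$. This event contributes at most $Cv_4(\mathscr H)$.
- The complement implies $\widetilde{\mathscr H}<\mathscr H/2$, so it has probability at most $C\rho/\mathscr H$. The conditional MSE there is at most $C\mathscr H\rho$. It contributes at most $C\rho^2$.

This proves the bound in item 4.

For its last assertion, $v_4$ is nondecreasing, and $v_4(h)\le Ch^2$ for $h\ge\rho$. It remains to check that $\rho^2\le2v_4(\rho)$ when $\rho\le1$. If $m\le\sqrt N$, this follows from $\rho\le2/m$. Otherwise $\rho\le2/\sqrt N$, and it follows from $\ell(\rho)\ge\frac12\log N$. □

### C.3. Proof of Theorem 3.5, item 1

Write $\rho=\rho_s$. Under each strategy, Proposition 3.4 provides an estimator with $\mathrm{MSE}\le C_0\rho(\mathscr H+\rho)$, where $C_0$ is absolute. By Markov's inequality, rejecting when it exceeds $\rho\sqrt{C_0/\alpha}$ gives level $\alpha$. Moreover, for $\mathscr H\ge\rho$,
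$$\mathbb P(\widehat{\mathscr H}\le\mathscr H/2)\le8C_0\rho/\mathscr H.\tag{C.6}$$
This proves the first assertion.

For the permutation test, condition on the outer draws, the pilots and the variables $V$. They determine the weights, the block sizes and whether the computation is abandoned. Under $(\mathrm H_0)$ and with characteristic kernels, the inputs $t_a$ and outputs $g_a$ of each estimation block are then independent i.i.d. samples. The original and permuted statistics are exchangeable, so $\mathbb P(\widehat p\le\alpha)\le\alpha$.

For the power, we bound two moments of the permuted statistic, as in [20]. Assume $\mathscr H\ge C\rho/(\alpha\beta)$ with $C$ large. Under (S3) and (S4), this forces $M\ge1$, since $M=0$ bounds $\rho$ below by an absolute constant. Define the statistics without regard to the budget. Bound (C.6) still holds for them. By (C.3), this changes the test on an event of probability at most $192/N\le192\rho/\mathscr H$.

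Given the data, the permuted block statistics are independent and centered by Lemma A.1. Under (S1), this gives $\mathbb E(\widehat{\mathscr H}^{*1})^2\le25/(mn^2)\le25\rho^2$. Under (S3) and (S4), equation (C.2) gives
$$\mathbb E(\widehat{\mathscr H}^{*1})^2\le\frac4M\,\mathbb E[4^{-J}/q_J]\le C\rho(\mathscr H+\rho).$$
Comparing both statistics with $\mathscr H/2$, we obtain $\mathbb P(\widehat{\mathscr H}^{*1}\ge\widehat{\mathscr H})\le C\rho/\mathscr H$.

If $\widehat p>\alpha$ and $B+1\ge2/\alpha$, at least $\alpha(B+1)/2$ permuted values are no smaller than $\widehat{\mathscr H}$. By Markov's inequality, the Type-II error is at most $C\rho/(\alpha\mathscr H)$. This is at most $\beta$ when the constant in the theorem is large enough. □

### C.4. Proof of the lower bounds in Theorems 3.3 and 3.5

Each of $v_s$ and $\rho_s$ is a sum of two terms, and it suffices to treat the terms separately. We apply Lemma B.1 with $\eta=\frac12$ for estimation and $\eta=(1-\alpha-\beta)/2$ for testing.

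*The outer term and the logarithmic terms: estimation.* In Lemma B.2, take
$$b=h/64,\qquad b-a=\min\Big\{b,\sqrt{b/(2C_1I)}\Big\}.$$
The divergence is at most $\frac12$, so the risk is at least $\kappa^2\min\{h^2,h/I\}/C$.

The choice $D=1$, $I=m$ gives the term $h/m$ for all four strategies. The choice $D=1+\lfloor\log_{64}(1/h)\rfloor$ satisfies $b\le64^{-D}$ and $D\ge\ell(h)/6$. With $I=N/D^\gamma$, it gives the term $h\,\ell(h)^\gamma/N$ under (S3) and (S4).

*The outer term and the logarithmic terms: testing.* Take $a=0$ and a constant $\zeta\le1/192$. With $b=\zeta/m$ and $D=1$, the divergence is at most $C_1\zeta$.

With $b=\zeta(\log N)^\gamma/N$, the inequality $(\log N)^2\le3\sqrt N$ gives $b\le1/(64\sqrt N)$. Hence $D=\lfloor\log_{64}(1/b)\rfloor\ge\max\{1,(\log N)/9\}$, and the divergence is at most $81C_1\zeta$.

In both cases, the divergence is at most $2\eta^2$ for small $\zeta$, and item 2 of Lemma B.1 applies.

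*The inner term under (S1).* Take $\pi=\delta_0$ and $\pi'=\frac12(\delta_{\sqrt b}+\delta_{-\sqrt b})$. For $n$ tosses of one coin, the second moment of the likelihood ratio under fair tosses is
$$\tfrac12\big[(1+b)^n+(1-b)^n\big]\le\cosh(nb)\le e^{n^2b^2/2}.$$
By Jensen's inequality, the divergence for this coin is at most $n^2b^2/2$. Except with probability $m^2/Q$, the outer draws fall in distinct cells. The data then consist of at most $n$ tosses of each of $m$ independent coins. Thus
$$\mathrm{TV}(P_\pi,P_{\pi'})\le\tfrac12\,nb\sqrt m+m^2/Q.$$
Choose $b=\min\{h,1/(n\sqrt m)\}$ for estimation and $b=2\eta/(n\sqrt m)$ for testing.

*The inner term under (S2).* Let all rows of $\xi$ be copies of a single random row with fixed bias $u$, drawn as in the proof of Lemma B.1. Then $\mathscr H(f_\xi)\to\kappa u^2$, and the index is exactly zero if $u=0$. The design reads at most $n$ distinct entries of that row. The proof of Lemma B.1 therefore applies with one coin tossed at most $n$ times, and with $a=u^2$, $b=u'^2$ for two biases $0\le u<u'\le\frac12$. The divergence is at most
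$$\frac{n(u'-u)^2}{1-u'^2}\le2n(u'-u)^2.$$
For estimation, take $u'=\sqrt h/2$ and $u'-u=\min\{u',1/(2\sqrt n)\}$. Then
$$b-a\ge u'(u'-u)=\tfrac14\min\{h,\sqrt{h/n}\}.$$
For testing, take $u=0$ and $u'=\eta/\sqrt n$. □

### C.5. Proof of Corollary 3.6

Under (S3) and (S4), take $m=N$. For $mn\le N$,
$$\frac1m+\frac1n\ge\frac2{\sqrt N},\qquad\frac hm+\frac1{mn^2}\ge\frac{2\sqrt h}N,\qquad\frac1m+\frac1{n\sqrt m}\ge\frac1m+\frac{\sqrt m}N\ge N^{-2/3}.$$
These three bounds are attained up to constants by $n=\max\{4,\lceil x\rceil\}$ and $m=\lfloor N/n\rfloor$, with $x=N^{1/2}$, $x=h^{-1/2}$ and $x=N^{1/3}$, respectively. The second choice is needed only for $h\ge N^{-2/3}$, since otherwise $h^2\le\sqrt h/N$. All three choices then satisfy $m\ge2$. Theorems 3.3 and 3.5 complete the proof. □
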